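# Distributed Attitude Control under Unknown Persistent Disturbances: Size-Independent Accuracy in Two Dimensions and Its Loss in Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely neighboring agents can be kept in agreement when they sense only relative attitudes and information travels one link per sampling period. The agents are kinematic, with unknown disturbances and sensor errors of size at most $\delta\le1/2$. For states on a line, such errors force a disagreement that grows with the network. We show that rotations can escape this growth. On $SO(3)$, and on every compact connected semisimple Lie group, the optimal ultimate bound for a planar graph of diameter $D\ge12$ is of order $\delta\log\min\{D,1/\delta\}$. For the periodic cubic lattice of side $N\ge24$, it is of order $\min\{1,\ \delta\log\min\{N,1/\delta\}+\delta(\log N)^{1/3}\}$. Among nontrivial compact connected Lie groups and periodic lattices, size-independent accuracy is possible exactly when the group is semisimple and the lattice has dimension at most two. The lower bounds cover all deterministic controllers. The upper bounds use knowledge of the graph and of $\delta$, and place no limit on message size or computation.

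## I. Introduction

A basic demand on a consensus or formation controller is that small disturbances produce small errors between neighbors, however many agents there are. Yucelen and Egerstedt [1] studied single integrators with unknown persistent disturbances. Using a state predictor and a local version of the projection that removes the common motion, they obtained consensus for constant disturbances and an ultimate bound for time-varying ones. Their measurements are exact and their communication is instantaneous. This leaves open how small the bound can be when sensors err and information takes time to travel, and whether it can be independent of the network size.

For real-valued states, the known answers are negative. Farnam and Sarlette [2] ruled out string stability for sampled double integrators with relative sensing and identical controllers, even nonlinear and communicating ones. The closest results concern clock synchronization. There the worst-case offset between neighbors must grow with the diameter $D$ [3], and its optimal order is $\log D$ [4]. Slowly varying errors reduce the coefficient of the logarithm but do not remove it [5]. On Lie groups, earlier work treats convergence of a fixed network [6], [7], rejection of constant biases [8], and topological obstructions for gradient flows [9]. We know of no earlier determination of the optimal disturbance rejection of large networks on these groups.

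We prove three results for kinematic agents whose disturbances and sensor errors are bounded by $\delta\le1/2$.

1. For a compact connected semisimple group, such as $SO(3)$, and every planar graph with $D\ge12$, the optimal error between neighbors is of order $\delta\log\min\{D,1/\delta\}$. Thus the logarithmic growth stops at $D\approx1/\delta$.
2. For the same groups on the periodic cubic lattice of side $N\ge24$, an additional term $\delta(\log N)^{1/3}$ is necessary and sufficient, until the error reaches order one.
3. For every other nontrivial compact connected Lie group, such as the circle of planar headings, size-independent accuracy already fails on cycles.

Higher network dimension is therefore harmful here, whereas it helps linear networks under white noise [10].

Several ingredients come from other fields. The untwisting motion is Dirac's belt trick, which also explains the decay of superflow in helium-3 [11]. The relation between degree and Lipschitz constant, and the cell-by-cell construction of controlled homotopies, come from quantitative topology [12], [13]. The increasing tolerances in our predictor and the nested scales in our lower bounds adapt ideas from [3], [4].

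Section II collects background material, and Section III states the problem and the controller. Section IV analyzes two-dimensional networks. Section V proves the lower bounds, and Section VI matches them in three dimensions. Sections VII and VIII give examples and conclusions.

Throughout, $\mathbb G$ is a nontrivial compact connected Lie group of orthogonal $m\times m$ matrices, with Lie algebra $\mathfrak g$ and identity $I$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, which are invariant under multiplication by $\mathbb G$ on either side. Products and inverses of maps are pointwise, and $\|A\|_*=\sup\|A\|+\operatorname{Lip}A$. The letter $C$ denotes positive constants depending only on $\mathbb G$, and $a\asymp b$ means $C^{-1}b\le a\le Cb$.

## II. Preliminaries

### A. Graphs and Their Coarse Representation

Let $\mathcal G$ be a finite connected undirected graph, with neighbor relation $\sim$, distance $\operatorname{dist}$, and diameter $D\ge2$. The periodic lattice of side $N$ and dimension $d$ is $\mathbb Z_N^d$. We call $\mathcal G$ *two-dimensional* if it can be drawn without crossings on the plane or the torus. This includes trees, cycles, and $\mathbb Z_N^2$.

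For an integer $R\ge2$, we represent $\mathcal G$ by a cell complex $\mathcal K$. Each agent $i$ has a position $p_i\in\mathcal K$. Each vertex $v$ of $\mathcal K$ has a weight function $\chi_v$ and an associated agent $o(v)$, called its *leader*. Leaders have no extra sensors.

*Two-dimensional graphs.* By [14, Corollary 1.10], the agents can be covered by sets of diameter at most $CR$, in three colors, so that distinct sets of one color are more than $2R$ apart. These sets are the vertices of $\mathcal K$. A collection spans a standard simplex if all its members are at distance less than $R$ from one common edge of $\mathcal G$. Such members have distinct colors, so $\dim\mathcal K\le2$. Let $\chi_v$ be the barycentric coordinates, let $p_i$ have coordinates proportional to $\max\{0,1-\operatorname{dist}(i,v)/R\}$, and choose $o(v)\in v$.

*The lattice $\mathbb Z_N^3$, with $N\ge6R$.* Put $M=\lfloor N/R\rfloor$ and divide $\mathcal K=(\mathbb R/M\mathbb Z)^3$ into unit cubes. Let $\chi_v$ be the multilinear hat functions, $p_i=Mi/N$, and $o(v)=\lfloor Nv/M\rfloor$.

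In both cases the following hold with absolute constants.

- The $\chi_v$ are nonnegative and $C$-Lipschitz, sum to one, and vanish on cells not containing $v$.
- For $i\sim j$, the points $p_i,p_j$ are joined by a path of length at most $C/R$.
- The leaders of a cell and the agents positioned in it are within $CR$ hops of one another.

Cells are closed, and $U_v$ is the union of those containing $v$. A map on a complex is $L$-Lipschitz if it is continuous and $L$-Lipschitz on each cell.

### B. Compact Lie Groups

We use these classical facts [15], [16].

- The group $\mathbb G$ is semisimple exactly when $\pi_1(\mathbb G)$ is finite. Otherwise it has a closed bi-invariant 1-form with nonzero integral over some loop.
- Always, $\pi_2(\mathbb G)=0$.
- If $\mathbb G$ is semisimple, there are $\nu\ge1$ and a closed bi-invariant $\mathbb R^\nu$-valued 3-form $\omega$ whose integral gives an isomorphism $\pi_3(\mathbb G)\to\mathbb Z^\nu$.
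- Pointwise multiplication of based maps adds their homotopy classes.

Let $\Pi$ be the nearest-point projection onto $\mathbb G$. Fix $\theta\in(0,1]$ so that $\Pi$ is smooth near the closed $4\theta$-neighborhood of $\mathbb G$. There, $\Pi(gAg')=g\Pi(A)g'$ for $g,g'\in\mathbb G$.

**Lemma 2.1.** *Let $\sigma$ be a convex polytope of dimension $\alpha\ge1$. For each $L$ there is $L'=L'(\sigma,L)$ with the following property. Every continuous $f:\sigma\to\mathbb G$ that is $L$-Lipschitz on each facet agrees on $\partial\sigma$ with an $L'$-Lipschitz map $\varphi:\sigma\to\mathbb G$. If $\pi_\alpha(\mathbb G)$ is finite, one can also make $f^{-1}\varphi$ null-homotopic relative to $\partial\sigma$.*

**Proof.** By the Arzelà–Ascoli theorem and smooth approximation, there are finitely many smooth maps $f_j:\sigma\to\mathbb G$ such that each such $f$ is within $\theta$ of some $f_j$ on $\partial\sigma$. Extend $f-f_j$ from the boundary linearly along rays, with value zero at the barycenter. The extension $A$ has norm at most $\theta$ and a uniformly bounded Lipschitz constant. Take $\varphi=\Pi(f_j+A)$.

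The map $f^{-1}\varphi$ equals $I$ on $\partial\sigma$, so it defines a class in $\pi_\alpha(\mathbb G)$. If this group is finite, cancel the class by multiplying $\varphi$ on the right by one of finitely many fixed Lipschitz representatives. □

Applied to $\sigma\times[0,1]$, the first assertion shows that an $L$-Lipschitz map that is null-homotopic relative to $\partial\sigma$ has a null-homotopy whose Lipschitz constant is bounded in terms of $L$.

**Lemma 2.2.** *Let $\omega$ be a closed bi-invariant $\alpha$-form. Let $F,B:[0,1]^\alpha\to\mathbb G$ be Lipschitz, with $B=I$ on the boundary. Then*
$$\int(FB)^*\omega=\int(BF)^*\omega=\int F^*\omega+\int B^*\omega .$$

**Proof.** Keeping boundary values fixed, deform $F$ to be constant on a central subcube, and shrink $B$ into that subcube. By Stokes' theorem, none of the integrals changes. Each product now equals $F$ outside the subcube and a translate of $B$ inside. □

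## III. Problem Formulation

Agent $i$ has state $x_i(t)\in\mathbb G$ and dynamics
$$\dot x_i=x_iu_i+w_ix_i,\qquad \|w_i(t)\|\le\delta, \tag{1}$$
where $u_i\in\mathfrak g$ is the control and $w_i\in\mathfrak g$ is an unknown measurable disturbance. On $SO(3)$, these are the commanded angular velocity and its error. Expressing $w_i$ in the body frame does not change its norm. At each integer time $t\ge0$, agent $i$ reads $y_{ij}(t)\in\mathbb G$ for $j\sim i$, with
$$\|y_{ij}(t)-x_i(t)^{-1}x_j(t)\|\le\delta. \tag{2}$$

A *controller* is any deterministic rule that selects a bounded measurable $u_i$ on $[t,t+1)$ from the readings indexed by
$$\mathcal I(i,t)=\{(j,j',s):\ j\sim j',\ s+\operatorname{dist}(i,j)\le t\}.$$
The rule may depend on $i$, $t$, $\mathcal G$, and $\delta$. Define
$$e(t)=\max_{i\sim j}\|x_i(t)-x_j(t)\|,\qquad \varepsilon^*(\mathcal G,\delta)=\inf\ \sup\ \limsup_{t\to\infty}e(t).$$
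The infimum is over controllers. The supremum is over all initial states, disturbances, and readings satisfying (1) and (2). The error is evaluated at all real times.

Let $\dot c_i=c_iu_i$, $c_i(0)=I$, and $\dot h_i=w_ih_i$, $h_i(0)=x_i(0)$. Then $x_i=h_ic_i$. The *corrected readings* $a_{ij}=c_iy_{ij}c_j^{-1}$ satisfy
$$\|a_{ij}(t)-h_i(t)^{-1}h_j(t)\|\le\delta,\qquad \|h_i(t)-h_i(s)\|\le\delta|t-s|. \tag{3}$$

If $(j,j',s)\in\mathcal I(i,t)$, then $c_j(s)$ and $c_{j'}(s)$ are determined by the readings on $\mathcal I(j,s-1)\cup\mathcal I(j',s-1)\subseteq\mathcal I(i,t)$. By induction on $s$, the restrictions of $y$ and $a$ to $\mathcal I(i,t)$ determine each other. We may therefore regard a controller as choosing the path $c_i$ on $[t,t+1]$ from $a$ on $\mathcal I(i,t)$.

Write $a_{i\to j}(s)$ for the product of the corrected readings along a fixed shortest path. It is within $\delta\operatorname{dist}(i,j)$ of $h_i(s)^{-1}h_j(s)$.

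### A. Proposed Controller

Let $\mathbb G$ be semisimple. Put
$$R=\lfloor\kappa/\delta\rfloor,\qquad T=C_0R,$$
where $C_0$ is a large absolute integer, $\kappa\le1/10$ is a small constant, and $\delta\le\kappa/2$. The value of $\kappa$ is chosen last, and constants in bounds of the form $C\kappa$ do not depend on it.

*Predictor.* Given an agent $o$ and a radius $r\ge2$, the agents within distance $r$ of $o$ estimate $h_i^{-1}h_o$. In this construction, distances and paths refer to the subgraph that these agents induce. Set
$$K=\lceil\log_2r\rceil,\qquad \mu=3\sqrt m\,\delta,\qquad \lambda_l=\mu\,(1+4(K-l)).$$
For integer $t$ and matrices $\Theta$ of unit norm, let $\phi_i^K(t,\Theta)=\langle\Theta,a_{i\to o}(t-2^K)\rangle$. For $l=K-1,\dots,0$, let
$$\phi_i^l(t,\Theta)=2^{-l}\sum_{s=t-2^{l+1}+1}^{t-2^l}\ \max_{\operatorname{dist}(i,j)\le2^l}\Big[\phi_j^{l+1}\big(s,a_{i\to j}(s)^{\rm T}\Theta\big)-\lambda_l\operatorname{dist}(i,j)\Big]. \tag{4}$$
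As in the Steiner point formula, set $\hat q_i(t)=m^2\int\phi_i^0(t,\Theta)\,\Theta\,d\Theta$, using the uniform probability measure on the unit sphere. On $[t,t+1]$, let $q_i$ interpolate linearly from $\hat q_i(t-1)$ to $\hat q_i(t)$.

If $D\le10R$, use one predictor with $r=D$ and set $c_i=\Pi(q_i)$. Otherwise run a predictor $q_{v,i}$ of radius $C_0R$ for every leader $o(v)$, and continue as follows.

*Charts.* Each vertex $v$ has a *chart* $f_v(\cdot,t)$ on $U_v$. It describes the desired attitudes in the frame $h_{o(v)}$. Epoch $k\ge0$ is the interval $[kT,(k+1)T]$, and it begins with charts $f_v^k:U_v\to\mathbb G$. Each stage below takes one fifth of an epoch. The last two fifths are used only in Section VI.

The first stage is *registration*. With $a_{vv'}^k=a_{o(v)\to o(v')}((k-1)T)$, move linearly in matrix space from $f_v^k$ to
$$f_v^+=\Pi\Big(\sum_{v'}\chi_{v'}\,a_{vv'}^k\,f_{v'}^k\Big). \tag{5}$$

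The next stages are *straightening passes* $\alpha=1,2$. Define $L_0=1$ and $L_\alpha=1+L'(\sigma,L_{\alpha-1}+1)$, where $\sigma$ is an $\alpha$-cell. Pass $\alpha$ makes the following choices by fixed rules.

1. For each $\alpha$-cell $\sigma$, take a fixed vertex $v$ of $\sigma$. Apply Lemma 2.1 to the current chart $f=f_v|_\sigma$. This gives an $(L_\alpha-1)$-Lipschitz map $\varphi$ for which $\psi=f^{-1}\varphi$ is null-homotopic relative to $\partial\sigma$.
2. Choose a $C$-Lipschitz homotopy $H$ from $I$ to $\psi$ on $\sigma$, equal to $I$ on $\partial\sigma$. Set $H=I$ on all cells of lower dimension.
3. Extend $H$ to each higher cell $\tau$, in order of dimension. To do so, set $H=I$ on $\tau\times\{0\}$ and compose with a fixed Lipschitz retraction of $\tau\times[0,1]$ onto $(\tau\times\{0\})\cup(\partial\tau\times[0,1])$.
4. Move every chart along $f_vH(\cdot,s)$, $0\le s\le1$.

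*Output.* Agent $i$ applies $u_i=c_i^{-1}\dot c_i$, where
$$c_i(t)=\Pi\Big(\sum_v\chi_v(p_i)\,q_{v,i}(t)\,f_v(p_i,t)\Big). \tag{6}$$

*Initialization.* If $e(0)\le\delta$ is known, use the *local initialization*: $a(t)=I$ for $t<0$, and $f_v^0=I$. The output formula then gives $c_i(0)=I$.

For arbitrary initial states, put $a(t)=a(0)$ for $t<0$. All agents know $a(0)$ at time $D$. By a common rule they select constants $f_v^0\in\mathbb G$ with
$$\|a_{vv'}^0f_{v'}^0-f_v^0\|\le\delta\operatorname{dist}(o(v),o(v'))$$
whenever $v,v'$ share a cell. Such constants exist, since $f_v^0=h_{o(v)}(0)^{-1}$ is a solution. The agents apply zero input until time $D$, steer $c_i$ to the value of the output formula during $[D,D+1]$, and follow it thereafter.

In both cases (3) extends to negative times with $h(t)=h(0)$. On records violating (3), the controller may be defined arbitrarily.

### B. Discussion

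The controller respects the information constraint. In (4), data from distance at most $2^l$ are at least $2^l$ periods old. On a cell $\sigma$, the charts of its vertices during epoch $k$ depend only on their initial values and on $a_{vv'}^{k'}$ with $v,v'\in\sigma$ and $k'\le k$. These data arrive in time when $C_0$ is large.

The leaders are allowed to drift, and the agents between them interpolate. On a line, this interpolation would stretch without bound. On a circle, it would accumulate turns. When $\pi_1(\mathbb G)$ is finite, every path can be deformed, with its ends fixed, to a path of bounded length. Since $\pi_2(\mathbb G)=0$, the surfaces between these paths can be straightened too.

## IV. Stability Analysis

### A. Supporting Lemmas

**Lemma 4.1.** *For a predictor of radius $r$, the matrices $z_i=h_iq_i$ satisfy*
$$\|z_i-h_o\|\le Cr\delta,\qquad \|z_i-z_j\|\le C\delta\log r\quad(i\sim j),\qquad \|\dot z_i\|\le C\delta\log r.$$

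**Proof.** Fix $\Theta$ and put $\Phi_i^l(t)=\phi_i^l(t,h_i(t)^{\rm T}\Theta)$. We construct functions $\Psi_i^l(t)$ that are $\lambda_l$-Lipschitz in $i$ and in integer $t$, with
$$|\Phi_i^l(t)-\Psi_i^l(t)|\le2^l\mu. \tag{7}$$
For $l=K$, (3) shows that $\Psi_i^K(t)=\langle\Theta,h_o(t)\rangle$ works.

Given $\Psi^{l+1}$, define
$$Y_i(s)=\max_j\big[\Phi_j^{l+1}(s)-\lambda_l\operatorname{dist}(i,j)\big],$$
where $j$ ranges over the whole subgraph. This function is $\lambda_l$-Lipschitz in $i$. The term indexed by $j$ is at most
$$\Psi_i^{l+1}(s)+2^{l+1}\mu-4\mu\operatorname{dist}(i,j),$$
and the term $j=i$ is at least $\Psi_i^{l+1}(s)-2^{l+1}\mu$. Hence the maximum is attained within distance $2^l$, and $|Y_i-\Psi_i^{l+1}|\le2^{l+1}\mu$.

Let $\Psi_i^l(t)$ be the average of $Y_i(s)$ over the window in (4). It is $\lambda_l$-Lipschitz in $i$. Its increment in $t$ is at most $\lambda_{l+1}+2^{-l}\cdot2^{l+2}\mu=\lambda_l$. Every $\phi_j^{l+1}$ is $\sqrt m$-Lipschitz in $\Theta$, and the terms in (4) satisfy
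$$\|h_i(t)a_{i\to j}(s)-h_j(s)\|\le3\cdot2^l\delta.$$
This proves (7).

Passing from level $l+1$ to level $l$ increases $\sup|\Psi_i(t)-\langle\Theta,h_o(t)\rangle|$ by at most $2^{l+1}(\mu+\delta)$. Therefore $\Phi^0$ is within $Cr\delta$ of $\langle\Theta,h_o\rangle$. Its unit increments in space and time are at most $\lambda_0+2\mu\le C\delta\log r$.

By invariance of the measure,
$$h_i\hat q_i=m^2\int\Phi_i^0\,\Theta\,d\Theta,\qquad h_o=m^2\int\langle\Theta,h_o\rangle\,\Theta\,d\Theta,$$
so these bounds pass to $h_i\hat q_i$. Finally, $|\phi_i^0|\le\sqrt m$, so $\hat q_i$ is bounded and the interpolation adds only $C\delta$. □

Put $g_v^k=h_{o(v)}(kT)$ and $L=\max_\alpha L_\alpha$. The next lemma shows that the charts always describe approximately one map, whose Lipschitz constant does not grow with time.

**Lemma 4.2.** *If $\kappa$ is small enough, all stages are well defined, and for every $k\ge0$ there is $F^k:\mathcal K\to\mathbb G$ with*
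$$\operatorname{Lip}F^k\le L,\qquad g_v^kf_v^k=E_v^kF^k,\qquad \|E_v^k-I\|_*\le\theta. \tag{8}$$
*During epoch $k$ one has $g_v^kf_v(p,t)=E_v(p,t)F(p,t)$, where $F$ takes values in $\mathbb G$ and $\|E_v-I\|\le3\theta$. In each stage, $E_v$ and $F$ are $C$-Lipschitz in $(p,t/T)$.*

**Proof.** Under either initialization, the constants $g_v^0f_v^0$ at the vertices of a cell differ by at most $C\kappa$. Thus $F^0=\Pi(\sum_v\chi_vg_v^0f_v^0)$ satisfies (8).

Assume (8) at epoch $k$. By (3), the constant matrices $\Gamma_{vv'}=g_v^{k+1}a_{vv'}^k(g_{v'}^k)^{-1}$ are within $C\kappa$ of $I$. Define
$$W=\Pi\Big(\sum_{v'}\chi_{v'}E_{v'}^k\Big),\qquad W_v=\Pi\Big(\sum_{v'}\chi_{v'}\Gamma_{vv'}E_{v'}^k\Big).$$
Then $\sup\|W-I\|\le2\theta$ and $\operatorname{Lip}W\le C$. Since $\Pi$ has bounded first and second derivatives, $\|W_v-W\|_*\le C\kappa$ on $U_v$. Equivariance of $\Pi$ in (5) gives
$$g_v^{k+1}f_v^+=E_v^{k+1}\,WF^k,\qquad E_v^{k+1}:=W_vW^{-1}.$$
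Hence $\|E_v^{k+1}-I\|_*\le C\kappa\le\theta$.

A straightening pass multiplies all charts on the right by the same map. It therefore preserves the identity $g_v^{k+1}f_v=E_v^{k+1}\tilde F$, where $\tilde F$ starts at $WF^k$ and receives the same right factors. On any cell, the Lipschitz constants of $f_v$ and $\tilde F$ differ by at most one.

Suppose that, before pass $\alpha$, the map $\tilde F$ is $L_{\alpha-1}$-Lipschitz on the $(\alpha-1)$-cells. This is trivial for $\alpha=1$. Lemma 2.1 then applies with the stated constants. After the pass, $\tilde F$ is $L_\alpha$-Lipschitz on the $\alpha$-cells and unchanged on lower cells. Its final value $F^{k+1}$ thus satisfies (8). The passes start from an $(L+C)$-Lipschitz map and are bounded in number, so every $\psi$ and every homotopy is $C$-Lipschitz.

For the last assertion, let $F(\cdot,t)$ be $F^k$ times the right factors applied so far. During registration, $E_v$ moves linearly from $E_v^k$ to $g_v^k(g_v^{k+1})^{-1}W_v$, and afterwards it stays fixed. Both endpoints are $C$-Lipschitz and within $2\theta+C\kappa\le3\theta$ of $I$. □

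### B. Main Result

**Theorem 4.1.** *Let $\mathbb G$ be semisimple. There is $\delta_0>0$, depending only on $\mathbb G$, such that for $\delta\le\delta_0$ and every two-dimensional graph, the proposed controller gives*
$$e(t)\le C\delta\log\min\{D,1/\delta\} \tag{9}$$
*for all initial states and all $t\ge D+1$. If $e(0)\le\delta$ and the local initialization is used, (9) holds for all $t\ge0$, and each agent uses only corrected readings formed within $C/\delta$ hops.*

**Proof.** Suppose first that $D\le10R$. By Lemma 4.1, $z_i$ is within $C\kappa\le\theta$ of $h_o$. Thus $x_i=\Pi(z_i)$ and $e\le C\delta\log D$. Here $D\le1/\delta$, so (9) follows. This case holds for any graph.

Otherwise, (6) and Lemma 4.2 give, during epoch $k$,
$$x_i(t)=\Pi\Big(\sum_v z_{v,i}(t)(g_v^k)^{-1}\,\chi_v(p_i)E_v(p_i,t)\Big)F(p_i,t). \tag{10}$$
By Lemma 4.1, $z_{v,i}(g_v^k)^{-1}$ is within $C\kappa$ of $I$. For small $\kappa$, the sum lies in the ball of radius $4\theta$ about $I$, where $\Pi$ is Lipschitz. We now fix $\kappa$ and put $\delta_0=\kappa/2$.

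At two neighboring agents, only boundedly many terms are nonzero. Across their edge, each $z_{v,i}$ changes by at most $C\delta\log R$. The maps $F$ and $\chi_vE_v$, the latter extended by zero, change by at most $C/R$. Hence
$$e(t)\le C\delta\log R+C/R.$$
Since $2\le R\le\min\{D,1/\delta\}$ and $1/R\le2\delta/\kappa$, this proves (9). The claim about range follows from Section III.B. □

### C. Boundedness of the Control Signal

**Proposition 4.1.** *For almost all times covered by Theorem 4.1, $\|u_i(t)\|\le C\delta\log\min\{D,1/\delta\}$.*

**Proof.** Differentiating (10) and using Lemmas 4.1 and 4.2 gives $\|\dot x_i\|\le C\delta\log R+C/T$. When $D\le10R$, differentiating $\Pi(z_i)$ gives $\|\dot x_i\|\le C\delta\log D$. By (1), $\|u_i\|\le\|\dot x_i\|+\delta$. □

### D. Formation Problem

Suppose the desired relative attitudes are $\zeta_i^{-1}\zeta_j$, for given $\zeta_i\in\mathbb G$. The states $x_i\zeta_i^{-1}$ obey (1) and (2) with inputs $\zeta_iu_i\zeta_i^{-1}$ and readings $\zeta_iy_{ij}\zeta_j^{-1}$. Their neighbor errors equal $\|x_i^{-1}x_j-\zeta_i^{-1}\zeta_j\|$. All bounds in this paper therefore apply to formations.

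## V. Limits on Every Controller

In this section $\mathbb G$ need not be semisimple, and $\delta\le1/2$.

Fix $K\ge1$ and put $r=2^{K+1}$. A *pattern* assigns $\gamma_j\in\mathbb G$ to each agent, subject to the following condition. For every agent $o$, the agents $j$ within distance $r$ of $o$ have paths $\gamma_j(s)$, $0\le s\le1$, from $\gamma_o$ to $\gamma_j$, with
$$\|\dot\gamma_j(s)\|\le\tfrac\delta2\operatorname{dist}(o,j),\qquad \|\gamma_j(s)-\gamma_{j'}(s)\|\le\tfrac\delta2\quad(j\sim j'). \tag{11}$$

Fix a controller whose worst-case ultimate bound is less than $\varepsilon$. There is an admissible history up to some integer time $t_0$ after which every admissible continuation has $e(t)\le\varepsilon$. Otherwise we could concatenate violations at arbitrarily late times.

Put $t_{k+1}=t_k+2^{K-k}$ for $0\le k<K$. Given a pattern, extend this history by the fictitious corrected readings
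$$\bar a_{jj'}(s)=\big[(\gamma_j)^kh_j(t_0)\big]^{-1}(\gamma_{j'})^kh_{j'}(t_0),\qquad t_k<s\le t_{k+1}. \tag{12}$$
Let $\bar c_i$ be the response of the controller, and put $X_i^k(t)=(\gamma_i)^kh_i(t_0)\bar c_i(t)$. No single execution need produce (12), but the next lemma shows that the guarantee still applies on each edge.

**Lemma 5.1.** *The neighbor differences of $X^k(t_k)$ are at most $\varepsilon$ for $0\le k\le K$. Those of $X^k(t)$ are at most $\varepsilon+\delta$ for $k<K$ and $t\in[t_k,t_{k+1}]$.*

**Proof.** Fix an agent $o$. During $[t_k,t_{k+1}]$, disturb the agents within distance $2^{K-k+1}$ of $o$ so that
$$h_j(t)=(\gamma_o)^{-k-1}\,\gamma_j\!\Big(\frac{t-t_k}{2^{K-k}}\Big)\,(\gamma_j)^k\,h_j(t_0). \tag{13}$$
Leave the other agents undisturbed. These motions join continuously because the balls shrink. By (11), their speed is at most $\delta$.

On edges inside the current ball, supply the readings (12). Their error is at most $\delta/2$ by (11). Supply exact readings elsewhere. This is an admissible continuation.

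Let $i$ be $o$ or a neighbor of $o$. We have $t_K-t_k=2^{K-k+1}-2$. Hence any reading in $\mathcal I(i,t_K-1)$ taken during $(t_k,t_{k+1}]$ belongs to an edge inside the current ball. It follows that $c_i=\bar c_i$ up to time $t_K$. The two claims for edges at $o$ now follow from $e\le\varepsilon$, (11), and (13). Since $o$ was arbitrary, they hold on all edges. □

**Theorem 5.1.** *For every graph with $D\ge12$,*
$$\varepsilon^*(\mathcal G,\delta)\ge C^{-1}\delta\log\min\{D,1/\delta\}.$$
*If, in addition, $\mathbb G$ is semisimple and $\mathcal G$ is two-dimensional, then*
$$\varepsilon^*(\mathcal G,\delta)\asymp\delta\log\min\{D,1/\delta\}.$$

**Proof.** Take the largest $K$ with $3r\le D$ and $K\delta r/2\le1$. Then $K\ge1$ and $K\ge C^{-1}\log\min\{D,1/\delta\}$. Choose agents $i_1,i_2$ at distance $3r$ and a unit vector $\xi\in\mathfrak g$. Put
$$\gamma_j=\exp\Big(\tfrac\delta2\,\varrho(\operatorname{dist}(i_1,j))\,\xi\Big),\qquad \varrho(p)=\min\{r,\max\{0,p-r\}\}.$$
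Interpolating linearly from $\operatorname{dist}(i_1,o)$ to $\operatorname{dist}(i_1,j)$ verifies (11).

This pattern is constant within distance $r$ of $i_1$, and also within distance $r$ of $i_2$. By (12), both agents respond exactly as they do to the pattern $\gamma\equiv I$. Let $X$ be the final configuration for that trivial pattern. Lemma 5.1, applied to both patterns along a shortest path, gives
$$\|X_{i_1}-X_{i_2}\|\le3r\varepsilon,\qquad \|X_{i_1}-\exp(K\delta r\xi/2)X_{i_2}\|\le3r\varepsilon.$$
Since $\|\exp(s\xi)-I\|\ge s/2$ for $0\le s\le1$, we get $\varepsilon\ge K\delta/24$.

The upper bound is Theorem 4.1 for $\delta\le\delta_0$. For larger $\delta$, use $e\le2\sqrt m$. □

**Theorem 5.2.** *Let $N\ge24$. Put $\alpha=3$ if $\mathbb G$ is semisimple, and $\alpha=1$ otherwise. For every $d\ge\alpha$,*
$$\varepsilon^*(\mathbb Z_N^d,\delta)\ge C^{-1}\min\{1,\ \delta(\log N)^{1/\alpha}\}.$$

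**Proof.** By Section II.B, there are a scalar closed bi-invariant $\alpha$-form $\omega$ and a smooth $\beta:[0,1]^\alpha\to\mathbb G$, equal to $I$ near the boundary, with $\int\beta^*\omega=1$. Extend $\beta$ periodically and put $n=\lfloor\delta N/(2\operatorname{Lip}\beta)\rfloor$.

If $n=0$, then $N\le C/\delta$ and Theorem 5.1 gives the claim. That theorem also gives $\delta\le C\varepsilon$. We may thus assume that $n\ge1$ and that $\varepsilon+\delta$ is below a small constant depending on $\mathbb G$.

Take the largest $K$ with $r\le N/4$, and let $\gamma_j=\beta\big(n(j_1,\dots,j_\alpha)/N\big)$. This formula defines a $\delta/2$-Lipschitz map on the continuous torus. Straight segments from $o$ to $j$ verify (11).

Restrict attention to one coordinate subtorus in the first $\alpha$ directions. For a configuration $X$ with small neighbor differences, let $\tilde X$ be its multilinear interpolation followed by $\Pi$, and put $\deg X=\int\tilde X^*\omega$. Lemma 5.1 gives
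$$|\deg X^0(t_0)|+|\deg X^K(t_K)|\le C(\varepsilon N)^\alpha.$$

During $[t_k,t_{k+1}]$, the map $\tilde X^k(t)$ varies continuously, so its degree is constant. At time $t_{k+1}$, the maps $\tilde X^{k+1}$ and $\gamma\tilde X^k$ agree at lattice points. They are therefore within $C(\varepsilon+\delta)\le\theta$ of each other, and hence homotopic. Applying Lemma 2.2 on the $n^\alpha$ period cells of $\gamma$ gives
$$\deg X^{k+1}(t_{k+1})=\deg X^k(t_k)+n^\alpha.$$
Thus $Kn^\alpha\le C(\varepsilon N)^\alpha$. Since $n\asymp\delta N$ and $K\asymp\log N$, the claim follows. □

Theorems 4.1 and 5.2 give the following classification.

**Corollary 5.1.** *One has $\lim_{\delta\to0}\sup_{N\ge24}\varepsilon^*(\mathbb Z_N^d,\delta)=0$ if and only if $\mathbb G$ is semisimple and $d\le2$.*

## VI. Three-Dimensional Networks

We now show that the exponent $1/3$ is exact. Let $\mathbb G$ be semisimple and $\mathcal G=\mathbb Z_N^3$, with $D>10R$. Straightening a cube can leave a nonzero class in $\pi_3(\mathbb G)$. The controller stores these classes and distributes them among the cubes.

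Fix smooth maps $\beta_1,\dots,\beta_\nu:[0,1]^3\to\mathbb G$, equal to $I$ near the boundary, that represent the standard basis of $\mathbb Z^\nu$. A *bubble* is a translated and rescaled copy of one of these maps or of its inverse, extended by $I$. Multiply the right side of (6) on the right by $S(p_i,t)$, where the *store* $S(\cdot,t):\mathcal K\to\mathbb G$ initially equals $I$.

Add a third straightening pass. On each cube $\sigma$, the first assertion of Lemma 2.1 gives $\varphi$, and hence $\psi=f^{-1}\varphi$. Put
$$b_\sigma^k=-\int_\sigma\psi^*\omega\in\mathbb Z^\nu.$$
These vectors are bounded by $C$. On $\sigma$, let $B$ be the product of the powers of $\beta_1,\dots,\beta_\nu$ with exponent vector $b_\sigma^k$. Then $\psi B$ is null-homotopic, so the pass can move each chart from $f_v$ to $f_v\psi B$.

After the pass, remove the right factor $B$ from the charts and replace $S$ by $BS$. By equivariance of $\Pi$, this leaves every $c_i$ unchanged. The proof of Lemma 4.2 applies as before, with $L_3$ included in $L$.

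A *flow* assigns a vector in $\mathbb R^\nu$ to each square face, with a fixed orientation. Its divergence at a cube is the net outflow. Let $\Sigma^k=\sum_{k'=0}^kb^{k'}$, with $\Sigma^k=0$ for $k<0$, and put $\Lambda=\lceil\log_2M\rceil$.

**Lemma 6.1.** *There are integer flows $P^k$, with $P^{-1}=0$, such that*
$$\|\Sigma^k+\operatorname{div}P^k\|_\infty+\|P^k-P^{k-1}\|_\infty\le C\Lambda.$$
*The value of $P^k$ at a face depends on $b^{k-\tau}$, $\tau\ge0$, only within $C(\tau+1)$ cubes, with an absolute constant.*

**Proof.** The deformation $\Pi((1-s)I+sW)F^k$, followed by the three passes, is a $C$-Lipschitz homotopy from $F^k$ to $F^{k+1}B$. Put $\eta_\sigma^k=\int_\sigma(F^k)^*\omega$. Stokes' theorem and Lemma 2.2 give
$$b^k=\eta^k-\eta^{k+1}+\operatorname{div}J^k,\qquad \|\eta^k\|_\infty+\|J^k\|_\infty\le C. \tag{14}$$
Here $J^k$ is the signed integral of $\omega$ over the homotopy restricted to each face. The agents need not know it.

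For $1\le l\le\Lambda$, let $V_l$ be the moving average over boxes of $\min\{2^l,M\}$ cubes per side. Put $A_l=V_l\cdots V_1$ and $A_0=\mathrm{id}$. These operators commute and have norm at most one, and $A_\Lambda$ is the global average. Interior flows cancel in a box, so
$$\|A_l\operatorname{div}J\|_\infty\le C2^{-l}\|J\|_\infty,\qquad A_\Lambda\operatorname{div}J=0.$$
Summing (14) therefore gives
$$\|A_l(\Sigma^k-\Sigma^{k'})\|_\infty\le C(1+2^{-l}|k-k'|),\qquad \|A_\Lambda\Sigma^k\|_\infty\le C. \tag{15}$$

The difference between a function and its translate is the divergence of a flow along translates of one lattice path. Averaging such flows gives a linear operator $Y_l$ with $\operatorname{div}Y_l=V_l-\mathrm{id}$, whose norm and spatial range are at most $C2^l$.

Let $\Sigma_l^k$ be the average of $\Sigma^{k-\tau}$ over $2^l-1\le\tau\le2^{l+1}-2$, so that $\Sigma_0^k=\Sigma^k$. Define
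$$\tilde P^k=\sum_{l=1}^{\Lambda}Y_lA_{l-1}\Sigma_l^k .$$
This flow has the stated dependence on $b$. Moreover,
$$\Sigma^k+\operatorname{div}\tilde P^k=\sum_{l=0}^{\Lambda-1}A_l(\Sigma_l^k-\Sigma_{l+1}^k)+A_\Lambda\Sigma_\Lambda^k,$$
$$\tilde P^k-\tilde P^{k-1}=\sum_{l=1}^{\Lambda}2^{-l}\,Y_lA_{l-1}\big(\Sigma^{k+1-2^l}-\Sigma^{k+1-2^{l+1}}\big).$$
By (15), every term is bounded by $C$. Take $P^k=\lfloor\tilde P^k\rfloor$ componentwise. Rounding changes both bounds by at most $C$. □

**Theorem 6.1.** *Let $\mathbb G$ be semisimple, $N\ge24$, and $\delta\le1/2$. Then*
$$\varepsilon^*(\mathbb Z_N^3,\delta)\asymp\min\Big\{1,\ \delta\log\min\{N,1/\delta\}+\delta(\log N)^{1/3}\Big\}.$$

**Proof.** Theorems 5.1 and 5.2 give the lower bound. The estimate $e\le2\sqrt m$ covers large $\delta$ and the first entry of the minimum. The case $D\le10R$ was treated in the proof of Theorem 4.1. It remains to specify the store in the last fifth of each epoch.

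Divide every cube into $\rho^3$ equal *slots*, where $\rho=\lceil C\Lambda^{1/3}\rceil$. At the end of epoch $k$, each slot will contain at most one bubble, and no cube will contain two opposite bubbles. The signed counts will be $\Sigma^k+\operatorname{div}P^k$. We restore this arrangement in three steps.

1. Shrink each of the boundedly many factors of $B$ into an empty slot of its cube.
2. Change the counts by $\operatorname{div}(P^k-P^{k-1})$. Process the faces in an absolutely bounded number of rounds, so that each cube takes part in at most one face per round. To transfer one unit, write $S=S\beta^{-1}\beta$, with both new factors in an empty slot. Then slide the last factor along a straight line to an empty slot of the adjacent cube. Transfer the units across a face one at a time.
3. Within each cube, cancel opposite bubbles, one pair at a time, by sliding one onto the other.

By Lemma 6.1, a cube never contains more than $C\Lambda$ bubbles, so the slots suffice. Resting bubbles have disjoint supports and commute. Only boundedly many bubbles overlap at any point. Hence $\operatorname{Lip}S(\cdot,t)\le C\Lambda^{1/3}$ at all times. Each cube takes part in at most $C\Lambda$ successive slides, so the motion fits into the stage with bounded inputs.

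By Lemma 6.1 and the bounded number of rounds, the store in a cube during epoch $k$ depends on $b^{k-\tau}$ only within $C(\tau+1)$ cubes, again with an absolute constant. The readings that determine $b^{k-\tau}$ have had at least $(\tau+1)T$ periods to travel. Thus the information constraint holds when $C_0$ is large.

The state $x_i$ is now the right side of (10) multiplied by $S(p_i,t)$. For $t\ge D+1$, it follows that
$$e(t)\le C\delta\log R+C\Lambda^{1/3}/R\le C\delta\log\min\{N,1/\delta\}+C\delta(\log N)^{1/3}.\qquad\square$$

## VII. Illustrative Examples

*Example 1: Untwisting a Chain.* Represent attitudes by unit quaternions. Place agents at $\vartheta=2\pi i/R$, $0\le i\le R$, and for $0\le s\le\pi/2$ give them the attitudes
$$\big(\sin^2s+\cos^2s\cos\vartheta,\ \ \cos s\sin\vartheta,\ \ \sin s\cos s\,(1-\cos\vartheta),\ \ 0\big).$$
At $s=0$, the chain is twisted by two full turns about one axis. At $s=\pi/2$, it is in consensus. The end agents never move, and the distance between neighboring quaternions never exceeds $2\pi/R$. The first straightening pass can remove twists in this way without help from distant agents. △

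*Example 2: Controllers That Preserve an Axis.* Suppose a controller on $SO(3)$ commands rotations about a given axis whenever all its readings are rotations about that axis. The sampled gradient law, with $u_i$ proportional to $\sum_{j\sim i}(y_{ij}-y_{ij}^{\rm T})$, has this property, with or without an integral term started at zero. Such a controller restricts to a controller on a circle subgroup. By Theorem 5.2, its ultimate bound on a cycle of $N\ge24$ agents is at least $C^{-1}\min\{1,\delta\log N\}$. Size-independent accuracy thus requires rotating the agents about axes on which they see no error. △

## VIII. Conclusions

We determined, up to constants, the optimal neighbor accuracy of kinematic agents on compact connected semisimple groups, for two-dimensional graphs of diameter at least 12 and periodic cubic lattices of side at least 24. In two dimensions, local untwisting gives errors and steady-state inputs that are bounded independently of the network size and vanish with $\delta$. In three dimensions, an accumulating degree forces a growth of exact order $(\log N)^{1/3}$, until the error reaches order one.

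The constants in the upper bounds come from compactness and have not been computed. The lower bounds use both disturbances and sensor errors. Exact sensors, torque-level dynamics, and the optimal order on lattices of dimension four and higher are not treated here.
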